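\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\Rall}{\mathcal{R}}
\newcommand{\Rcvx}{\mathcal{R}_{\mathrm{cvx}}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\QV}{\mathrm{QV}}

\title{Loss Minimization Pays for the Missing Inner Product\\ in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
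\maketitle

\begin{abstract}
The generalization bounds of Chen, Wang and Yang for operator learning in Banach spaces contain a noise term that does not decay with the sample size. This paper determines how far a better training loss can reduce that term. We study empirical risk minimization over $N$ candidate operators, one of them correct, from $n$ samples with bounded centered noise, and we allow every loss function. The worst-case error can be made to tend to zero if and only if the output space is superreflexive. It can be made of order $1/n$ if and only if the space is isomorphic to a Hilbert space. In $L^p$, $1<p<\infty$, the best squared error is of order $(\log N/n)^{\min\{p/2,\,2/p\}}$, and for $p\ne2$ every loss that is convex in the prediction leaves a non-decaying error. On a grid of $m$ points with the maximum norm, every loss needs order $m$ samples to choose between two linear operators. These barriers are specific to loss minimization: a pairwise comparison rule attains $\log N/n$ in every separable Banach space.
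\end{abstract}

\section{Introduction}

Operator learning builds a surrogate for the solution map of a partial differential equation (PDE) from input--output pairs. The surrogate is usually trained, and then compared with its competitors, by averaging a loss over the samples. When the outputs lie in a Hilbert space, the squared norm is the natural loss, and centered noise averages out at a rate independent of the dimension of the space. Deep network estimators were analyzed in this setting in \cite{liu2024}. Minimax rates for Lipschitz and holomorphic operators are studied in \cite{amp,yiliu,hwz}, and \cite{tour} gives a survey.

PDE estimates, however, are often stated in $L^p$, Sobolev, H\"older or uniform norms. Chen, Wang and Yang \cite{cwy} extended the analysis of \cite{liu2024} to such Banach spaces. For centered noise of norm at most $\sigma$, each of their generalization bounds contains an additive term $\sigma^2$, which they describe as the cost of giving up the inner product. The Banach space bounds of \cite{adm} also have a non-decaying noise term, although there the noise need not be centered. At a fixed discretization one can pass to a Euclidean norm and recover a decaying bound, but its constant grows with the resolution. One might hope to do better with a loss designed for the norm at hand. This leads to the following question:

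\medskip
\textit{In which output spaces can some loss function average out the noise, and at what rate?}
\medskip

Several earlier results bear on this question. Losses that are minimized exactly at the mean are Bregman divergences, under mild regularity conditions \cite{savage,bgw,af}. This does not describe the losses that work well at a given sample size, since these may be biased and irregular. Bao and Takatsu \cite{bt} limit how well the population regret of a proper loss can control an $\ell_p$ error, in a fixed dimension and without sampling. Martingale inequalities characterize uniformly convex renormings \cite{pisier75} and the rates of mirror descent \cite{sst}, and we borrow from that theory the idea of telescoping along a martingale. Finally, estimators built from pairwise tests are known to succeed in problems where empirical risk minimization fails \cite{birge,lm,baraud}. Those failures typically come from heavy tails, misspecification or large model classes. We know of no earlier lower bound that separates \emph{all} losses from the optimal rate in a well-specified problem with bounded noise and two candidates.

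\subsection{Our contributions}

Write $\delta=(\log N)/n$. The table gives the order of the worst-case squared error, in units of $\sigma^2$. The first two columns are matching upper and lower bounds, and the last column is an upper bound.
\begin{center}
\begin{tabular}{l|ccc}
output space & best convex loss & best loss & pairwise comparison\\ \hline
Hilbert space & $\delta$ & $\delta$ & $\delta$\\
$L^p$, $W^{k,p}$ with $1<p<\infty$, $p\neq2$ & $1$ & $\delta^{\min\{p/2,\,2/p\}}$ & $\delta$\\
$L^1$, $C(\overline\Omega)$, any non-superreflexive space & $1$ & $1$ & $\delta$
\end{tabular}
\end{center}
\begin{itemize}[label=$\circ$]
\item We prove a lower bound for every loss, with no assumption of continuity, convexity or unbiasedness. It compares the quadratic variations of two martingales with the same terminal law. It yields the characterizations of superreflexive and Hilbertian output spaces.
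\item We find the exact order of the best error in $\ell_p^m$, jointly in $n$, $N$ and the resolution $m$, for every $1\le p\le\infty$. We also show that least squares is optimal among convex losses, up to a factor $m^\epsilon$. Thus, in the $L^p$ norms used in \cite{cwy} with $p\neq 2$, no convex loss removes the term $\sigma^2$ uniformly over resolutions and model classes.
\item We show that the term disappears in every separable Banach space if loss minimization is replaced by pairwise comparison. This part adapts a standard method. It shows that the lower bounds do not come from a lack of information in the data.
\end{itemize}

\subsection{Organization}
Section \ref{sec:setup} defines the problem and states the main results. Section \ref{sec:examples} computes the rates in common PDE solution spaces, and Section \ref{sec:limits} discusses their scope. The main proofs are in the appendix.

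\section{Problem setup and main results}\label{sec:setup}

\textbf{Notations.} The output space $\Y\ne\{0\}$ is a real separable Banach space with norm $\|\cdot\|$. Its closed ball of radius $R$ is $B_R$, and $B=B_1$. We write $d(\Y)\in[1,\infty]$ for its Banach--Mazur distance to a Hilbert space. Recall that $\Y$ is superreflexive exactly when it has an equivalent uniformly convex norm. The space $\ell_p^m$ is $\Rbb^m$ with the $p$-norm. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless a subscript or the text says otherwise.

\subsection{Operator learning and loss functions}

We observe $n$ independent pairs $(u_i,v_i)$ with $v_i=\Phi(u_i)+\varepsilon_i$. The inputs $u_i$ have law $\gamma$ on a Banach space $\X$. The generalization error of an estimator $\hat f$ is
\[
\Egen(\hat f)=\E\int\|\hat f(u)-\Phi(u)\|^2\,d\gamma(u).
\]

\begin{assumption}[Noise]\label{as:noise}
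The $\varepsilon_i$ are identically distributed and independent of the inputs, with $\E\varepsilon_i=0$ and $\|\varepsilon_i\|\le\sigma$.
\end{assumption}

\begin{assumption}[Model class]\label{as:class}
The operator $\Phi$ belongs to a known class $\F$ of at most $N$ measurable maps from $\X$ to $B_\sigma$.
\end{assumption}

Throughout, $N\ge2$ and $\delta=(\log N)/n\le1$. A \emph{loss} is any Borel function $\ell:\Y\times\Y\to\Rbb$. It is \emph{convex} if $a\mapsto\ell(a,v)$ is convex for every $v$. The associated estimator is
\begin{equation}\label{eq:erm}
\hat f_\ell\in\operatorname*{argmin}_{f\in\F}\ \frac1n\sum_{i=1}^n\ell(f(u_i),v_i),
\end{equation}
with ties broken uniformly at random. Let $\Risk(\ell)$ be the supremum of $\Egen(\hat f_\ell)$ over all problems satisfying Assumptions \ref{as:noise} and \ref{as:class}, and put
\[
\Rall(\Y)=\inf_{\ell}\Risk(\ell),\qquad \Rcvx(\Y)=\inf_{\ell\text{ convex}}\Risk(\ell).
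\]
The loss may thus depend on $\Y,n,N$ and $\sigma$, but not on the class or the data. Clearly $\Rall\le\Rcvx\le4\sigma^2$. Restricting the loss shows that neither quantity increases when $\Y$ is replaced by a subspace.

\begin{remark}
The objective in \cite{cwy} is $\|\Gamma(E_\X u)-E_\Y v\|_2^2$, and the prediction is $a=D_\Y\Gamma(E_\X u)$. Here $\Gamma$ is a network, $E_\X,E_\Y$ are encoders and $D_\Y$ is a decoder. For an injective linear decoder and any fixed encoder, this is \eqref{eq:erm} on the range of $D_\Y$ with the convex loss $\|D_\Y^{-1}a-E_\Y v\|_2^2$. The loss $\|a-v\|^2$ of \cite{adm} is also convex. In a covering argument, $\log N$ is replaced by the metric entropy of the networks. Using the same bound $\sigma$ in both assumptions is a normalization, and the lower bounds remain true if larger operators are allowed.
\end{remark}

\subsection{Main results}

A \emph{finite martingale} is a martingale $X=(X_t)_{t=0}^T$ on a finite probability space, with $T\geq1$ and $X_0$ constant. We write
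\[
\QV(X)=\sum_{t=1}^T\E\|X_t-X_{t-1}\|^2 .
\]
In a Hilbert space, $\QV(X)$ is the variance of $X_T$, whatever the filtration. The first theorem turns any failure of this property into a lower bound.

\begin{theorem}\label{thm:mart}
Let $(X_t)_{t=0}^T$ and $(X'_t)_{t=0}^{T'}$ be finite martingales in $B$ such that $X_T$ and $X'_{T'}$ have the same law. Then
\[
\Rall(\Y)\ \ge\ c\,\sigma^2\,\frac{\QV(X)}{T+T'+\QV(X')/\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:char}
\begin{enumerate}[label=(\roman*)]
\item If $\Y$ is not superreflexive, then $\Rall(\Y)\ge c\sigma^2$ for all $n$ and $N$. If $\Y$ is superreflexive, then $\Rall(\Y)\le C_\Y\sigma^2\delta^{\alpha_\Y}$ for some $\alpha_\Y>0$.
\item For every $\Y$ and every fixed $N$,
\[
c\,d(\Y)^2\ \le\ \liminf_{n\to\infty}\frac{\Rall(\Y)}{\sigma^2\delta}\ \le\ \sup_n\frac{\Rcvx(\Y)}{\sigma^2\delta}\ \le\ 22\,d(\Y)^2 .
\]
In particular, $\Rall(\Y)=O(1/n)$ if and only if $\Y$ is isomorphic to a Hilbert space.
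\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:linear}
All our lower bounds use $2\lfloor\log_2N\rfloor$ equally likely inputs and finitely supported noise. If the inputs are taken to be unit coordinate vectors of $\ell_1$, the candidates are restrictions of linear operators of norm at most $\sigma$. For $N=2$ they have rank at most two. Low-dimensional inputs and low-complexity operators, the two structures exploited in \cite{cwy}, therefore do not remove the obstruction.
\end{remark}

\subsubsection*{Estimates at a finite resolution}

Piecewise constant functions on $m$ cells, with the $L^p$ norm, form a copy of $\ell_p^m$. For $1\le p\le\infty$ put
\[
\alpha=\min\{p/2,\ 2/p\},\qquad \beta=|1-2/p|.
\]

\begin{theorem}\label{thm:grid}
For $1<p\le\infty$ and all $m\geq1$,
\[
\Rall(\ell_p^m)\asymp_p\sigma^2\min\{m^\beta\delta,\ \delta^{\alpha}\}.
\]
For $p=1$, we have $\Rall(\ell_1^m)\asymp\sigma^2\min\{1,\ \sqrt\delta\,\log(1+m\sqrt\delta)\}$.
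\end{theorem}

\begin{theorem}\label{thm:cvx}
For $1\le p\le\infty$, all $m\geq1$ and all $\epsilon>0$,
\[
c_\epsilon\,\sigma^2\min\{1,\ m^{\beta-\epsilon}\delta\}\ \le\ \Rcvx(\ell_p^m)\ \le\ C\sigma^2\min\{1,\ m^\beta\delta\}.
\]
Least squares attains the upper bound.
\end{theorem}

\begin{remark}
For the coordinate encoder and decoder of $\ell_p^m$, the factor $m^\beta$ is the squared product of their Lipschitz constants. The bounds of \cite{cwy} absorb these constants into the notation $\lesssim$. Theorem \ref{thm:cvx} shows that no convex loss lowers the exponent $\beta$. A nonconvex loss removes the dependence on $m$ when $1<p<\infty$, but only at the rate $\delta^\alpha$.
\end{remark}

\subsubsection*{Removing the noise term by pairwise comparison}

Fix a norming sequence in the unit ball of $\Y^*$. For $y\in\Y$, let $\lambda_y$ be its first member with $|\lambda_y(y)|\ge\|y\|/2$. Given two candidates $f,g$, put $\lambda_i=\lambda_{f(u_i)-g(u_i)}$ and define
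\begin{equation}\label{eq:pair}
\Delta(f,g)=\frac1n\sum_{i=1}^n\Big[\lambda_i\big(f(u_i)-v_i\big)^2-\lambda_i\big(g(u_i)-v_i\big)^2\Big],\qquad
\tilde f\in\operatorname*{argmin}_{f\in\F}\max_{g\in\F}\Delta(f,g).
\end{equation}
In the maximum norm, this compares squared residuals at a point where the two predictions differ substantially.

\begin{proposition}\label{prop:pair}
Suppose Assumption \ref{as:noise} holds. Let $\F$ be any finite class of maps bounded by $A$ on the support of $\gamma$, not necessarily containing $\Phi$. Then
\[
\Egen(\tilde f)\le258\min_{f\in\F}\int\|f-\Phi\|^2d\gamma+128\,(8\sigma^2+A^2)\,\frac{\log|\F|}{n}.
\]
\end{proposition}

\begin{corollary}\label{cor:nn}
Suppose Assumption \ref{as:noise} holds and $\gamma$ is supported in a ball of radius $R_\X$ about $0$. Let $\Phi:\X\to\Y$, the encoders $E_\X:\X\to\Rbb^{d_\X}$, $E_\Y:\Y\to\Rbb^{d_\Y}$ and the decoders $D_\X,D_\Y$ be Lipschitz maps that vanish at $0$. There is a finite family of ReLU networks $\Gamma$ such that the estimator \eqref{eq:pair} over the maps $D_\Y\circ\Gamma\circ E_\X$ satisfies
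\[
\Egen(\tilde f)\lesssim(1+\sigma^2)\,d_\Y\,n^{-\frac2{2+d_\X}}+\E\|D_\X E_\X u-u\|_\X^2+\E\|D_\Y E_\Y\Phi(u)-\Phi(u)\|^2 .
\]
The implied constant depends only on $d_\X$, $R_\X$ and the Lipschitz constants. The family depends only on these quantities, $d_\Y$ and $n$.
\end{corollary}

This has the same exponent of $n$ as Theorems 1 and 2 of \cite{cwy}, and no additive $\sigma^2$.

\section{Explicit rates for various PDE solution spaces}\label{sec:examples}

Let $\Omega=(0,1)^d$. The lower bounds in this section come from Section \ref{sec:setup}. The upper bounds come from the next lemma, which is proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:power}
Let $1\le s\le2\le t<\infty$. Suppose the norm of $\Y$ has modulus of smoothness of power type $s$ and modulus of convexity of power type $t$. Then the Bregman loss generated by $\|\cdot\|^t$ has $\Risk\le C\sigma^2\delta^{s/t}$, where $C$ depends only on $s,t$ and the constants in the two moduli.
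\end{lemma}

For $1<p,q<\infty$, the lattice $L^q(L^p)$ satisfies the hypothesis with $s=\min\{p,q,2\}$ and $t=\max\{p,q,2\}$ \cite[Theorem 1.f.1]{lt}. The case $q=p$ covers $L^p$ and its subspaces.

\subsection{Lebesgue and Sobolev spaces}
Let $\Y=W^{k,p}(\Omega)$, with an integer $k\ge0$ and $1<p<\infty$. The case $k=0$ is the output norm in the five PDE examples of \cite{cwy}. The space $\Y$ is isometric to a subspace of an $L^p$ space. Disjointly supported bumps span an isometric copy of $\ell_p^m$ in it, for every $m$. Lemma \ref{lem:power} and Theorems \ref{thm:grid} and \ref{thm:cvx} give
\[
\Rall(W^{k,p})\asymp_p\sigma^2\Big(\frac{\log N}{n}\Big)^{\min\{p/2,\,2/p\}},\qquad
\Rcvx(W^{k,p})\asymp_p\sigma^2\quad(p\ne2).
\]

\subsection{Space-time norms}
For evolution equations, consider $\Y=L^q(0,1;L^p(\Omega))$ with $1<p,q<\infty$. Then
\[
\Rall(\Y)\asymp_{p,q}\sigma^2\delta^{s/t},\qquad s=\min\{p,q,2\},\quad t=\max\{p,q,2\}.
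\]
The upper bound is Lemma \ref{lem:power}. If $p$ and $q$ lie on the same side of $2$, the lower bound follows from Theorem \ref{thm:grid}, since $\Y$ contains every $\ell_p^m$ and $\ell_q^m$.

Otherwise $\{p,q\}=\{s,t\}$. Take an $l\times l$ matrix of independent signs, multiplied by $l^{-1/p-1/q}$. It is a unit vector of $\ell_q^l(\ell_p^l)\subset\Y$. Revealing its rows one at a time gives a martingale with increments of norm $l^{-1/q}$. Revealing its columns gives increments of norm $l^{-1/p}$. Theorem \ref{thm:mart} with $l=\lfloor\delta^{-s/2}\rfloor$ yields
\[
\Rall(\Y)\gtrsim\sigma^2\,\frac{l^{-2/t}}{1+l^{-2/s}/\delta}\gtrsim\sigma^2\delta^{s/t}.
\]
For example, the exponent is $1/2$ for $L^4$ and $2/3$ for $L^{4/3}$, but only $1/3$ for $L^4(L^{4/3})$.

\subsection{Uniform, H\"older and $L^1$ norms}
The spaces $C^k(\overline\Omega)$ and $L^1(\Omega)$ are not reflexive, so every loss has worst-case error at least $c\sigma^2$ there. The same lower bound holds in H\"older spaces, $L^\infty$ and $BV$, by passing to a separable nonreflexive subspace.

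After discretization, the two endpoints behave very differently. On a grid of $m=r^d$ points, Theorem \ref{thm:grid} gives
\[
\Rall(\ell_\infty^m)\asymp\sigma^2\min\Big\{1,\ \frac{r^d\log N}{n}\Big\}.
\]
Choosing between two surrogates by a validation loss therefore requires order $r^d$ samples in the worst case, which is exponential in the spatial dimension. In the discrete $L^1$ norm, order $\log^2m$ samples are necessary and sufficient to bring the error below a small fixed fraction of $\sigma^2$, whereas convex losses need order $m^{1-\epsilon}$ to bring it below $c_\epsilon\sigma^2$. In both norms, rule \eqref{eq:pair} needs a number of samples independent of the grid.

\section{Limitations and discussions}\label{sec:limits}

The lower bounds are worst-case statements over model classes and noise laws. They rule out guarantees for \eqref{eq:erm} that depend on the class only through its size or entropy. They do not say that training fails for a given architecture on a given PDE. They also require the loss to be chosen before the class and the data. Encoders fitted to the data, losses adapted to the range of a nonlinear decoder, and objectives that couple several samples, such as batch matching \cite{dakh}, are not covered.

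The absolute constants in the lower bounds are very small, and we have not tried to improve them. Theorem \ref{thm:cvx} leaves a factor $m^\epsilon$. Theorem \ref{thm:mart} is sharp in every space of Section \ref{sec:examples}, but we do not know whether it is sharp in every Banach space. Finally, Corollary \ref{cor:nn} is a statistical statement, and we do not give an efficient algorithm for \eqref{eq:pair}.

\appendix
\section{Appendix}

By scaling, we take $\sigma=1$ except in Appendix \ref{app:pair}. A \emph{law} always means a finitely supported probability measure, and $[v]$ is the point mass at $v$.

\subsection{The structure of a loss with small risk}\label{app:structure}

\begin{lemma}\label{lem:tail}
Let $V_1,\dots,V_n$ have law $Q$, and let $\xi_1,\dots,\xi_n$ be Bernoulli variables with mean $\nu/n\le1/2$, all independent. Suppose $|g|\le M$ on the support of $Q$, and put $S=\sum_i\xi_ig(V_i)$. Then
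\[
\Prob\Big(S\le\nu\,\E_Qg-\big(\tfrac\nu2\,\E_Qg^2\big)^{1/2}+40M\Big)\ge\frac1{10}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the standard deviation of $S$. Then $s^2\ge\frac\nu2\E_Qg^2$, so it suffices to bound $\Prob(S\le\E S-s+40M)$ from below. Suppose $s>20M$. The centered summands are bounded by $2M$, so the Berry--Esseen inequality with constant $1/2$ \cite{shev} gives $\Prob(S\le\E S-s)\ge0.158-M/s\ge1/10$. If $s\le20M$, then $s\le-s+40M$, and Cantelli's inequality gives $\Prob(S\le\E S+s)\ge1/2$.
\end{proof}

The next lemma is the source of all the lower bounds. It places the excess loss between two quadratics, with one normalization valid throughout the ball.

\begin{lemma}\label{lem:structure}
There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose $\Y$ is finite-dimensional and $\Risk(\ell)<\varrho\le c_0$. Then for some $\theta>0$, the function
\[
L(a,v)=\theta^{-1}\big[\ell(a/8,v/8)-\ell(v/8,v/8)\big]
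\]
satisfies
\begin{equation}\label{eq:structure}
c_0\frac{\|a-b\|^2}{\varrho}-1\ \le\ \E_Q\big[L(b,\cdot)-L(a,\cdot)\big]\ \le\ 1+\frac{\|a-b\|^2}{\delta}
\end{equation}
for all $a,b\in B$ and every law $Q$ on $B$ with mean $a$.
\end{lemma}

\begin{proof}
Put
\[
k=\lfloor\log_2N\rfloor,\qquad \nu=\frac n{2k}\le\frac1\delta,\qquad \eta=\nu^{-1/2},\qquad r=\sqrt{80\varrho}.
\]
Until the final rescaling, $a,b,a',b'$ denote points of $B_{1/8}$. Write $g_{ab}=\ell(b,\cdot)-\ell(a,\cdot)$, and let $S_{ab}(Q)$ be the sum in Lemma \ref{lem:tail} with $g=g_{ab}$. Call the pair $(a,b)$ \emph{long} if $\|a-b\|\ge r$.

\medskip\noindent\emph{Step 1: the test problems.}
Let $\gamma$ be uniform on $2k$ inputs $x_1,x_1',\dots,x_k,x_k'$. Fix $a\ne b$, any $a',b'$, and any finitely supported admissible noise $\varepsilon$. Let $\F$ consist of the $2^k$ maps for which each pair $(f(x_j),f(x_j'))$ equals either $(a,a')$ or $(b,b')$. The true operator takes $(a,a')$ for all $j$.

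The minimization \eqref{eq:erm} splits over $j$. For a given $j$, the wrong choice changes the summed loss by $S+S'$, where
\[
S=\sum_i\mathbf 1_{\{u_i=x_j\}}\,g_{ab}(a+\varepsilon_i),\qquad
S'=\sum_i\mathbf 1_{\{u_i=x'_j\}}\,g_{a'b'}(a'+\varepsilon_i).
\]
The wrong choice is made with probability at least $\frac12\Prob(S+S'\le0)$, and it contributes at least $\|a-b\|^2/(2k)$ to the error. Summing over $j$ gives
\begin{equation}\label{eq:test}
\Prob(S+S'\le0)<\frac{4\varrho}{\|a-b\|^2},\qquad\text{and the right side is at most }\frac1{20}\text{ if $(a,b)$ is long.}
\end{equation}
Taking $a'=b'$ makes $S'=0$. With probability $(1-\nu/n)^n\ge e^{-2\nu}$, no sample falls on $x_j$. So \eqref{eq:test} with $\|a-b\|=1/4$ gives $e^{-2\nu}<64\varrho$. By choosing $c_0$ small, we may therefore assume
\[
40\eta\le1/100,\qquad r\le1/16 .
\]

\noindent\emph{Step 2: each $g_{ab}$ is bounded on $B_{3/4}$.}
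First let $(a,b)$ be long. Choose a finite set $P\subset B_{3/4}$ whose convex hull contains $B_{1/2}$. For $v\in B_{3/4}$ we have $(4a-v)/3\in B_{1/2}$. Hence some law $Q$ with mean $a$ puts mass $1/4$ on $v$ and the rest on $P$. If $g_{ab}(v)\le-n\max_P|g_{ab}|$, then $S_{ab}(Q)\le0$ whenever the label $v$ occurs in the sum. This has probability at least $1-e^{-\nu/4}$, which contradicts \eqref{eq:test}. Thus $g_{ab}$ is bounded below, and so is $g_{ba}=-g_{ab}$.

For a general pair, fix a unit vector $e$. One of the points $z\in\{0,\pm e/8\}$ is at distance at least $r$ from both $a$ and $b$, and $g_{ab}=g_{az}+g_{zb}$.

\medskip\noindent\emph{Step 3: envelopes.}
Fix $(a,b)$ and $R\in\{1/2,3/4\}$, and put $M=\sup_{B_R}|g_{ab}|$. For $z\in B_R$, let $G(z)$ and $H(z)$ be the infimum and supremum of $\E_Qg_{ab}$ over laws $Q$ on $B_R$ with mean $z$. Then $G$ is convex, $H$ is concave, and $-M\le G\le H\le M$.

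Suppose that, for some $\tau\ge0$,
\begin{equation}\label{eq:slack}
\Prob\big(S_{ab}(Q)\le-\nu\tau\big)<1/10\quad\text{for every law $Q$ on $B_R$ with mean $a$,}
\end{equation}
and that the same holds with $a$ and $b$ exchanged. Lemma \ref{lem:tail} gives
\[
\pm\E_Qg_{ab}\ \ge\ \eta\,\big(\tfrac12\E_Qg_{ab}^2\big)^{1/2}-40M\eta^2-\tau,
\]
with the plus sign if $Q$ has mean $a$ and the minus sign if it has mean $b$. It follows that
\begin{equation}\label{eq:env}
G(a)\ge-40M\eta^2-\tau,\qquad H(b)\le40M\eta^2+\tau,\qquad G(b)\le-\tfrac13M\eta+\tau .
\end{equation}
For the last inequality, take $Q=\frac14[v]+\frac34[(4b-v)/3]$, let $|g_{ab}(v)|$ approach $M$, and use $\frac1{2\sqrt2}-\frac1{100}>\frac13$.

\medskip\noindent\emph{Step 4: long pairs.}
For a long pair, \eqref{eq:test} gives \eqref{eq:slack} with $R=3/4$ and $\tau=0$. With this radius, define $\theta_{ab}=G(a)-G(b)$. By \eqref{eq:env}, $\theta_{ab}\ge(\frac13-\frac1{100})M\eta$. Hence
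\begin{equation}\label{eq:long}
M\eta\le4\theta_{ab},\qquad -\theta_{ab}/25\le G(a)\le\theta_{ab},\qquad H(b)\le\theta_{ab}/25 .
\end{equation}
The function $H-G$ is concave and nonnegative, and $b$ is the midpoint of $a$ and $2b-a\in B_R$. Therefore
\[
H(a)\le G(a)+2\big(H(b)-G(b)\big)\le4\theta_{ab}.
\]
Now let $\varepsilon$ be any finitely supported centered noise with $\|\varepsilon\|\le5/8$. The sum $S$ of Step 1 has mean at most $\nu H(a)\le4\nu\theta_{ab}$. Its standard deviation is at most $\sqrt\nu M\le4\nu\theta_{ab}$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Prob(S>24\nu\theta_{ab})\le1/25 .
\end{equation}

\noindent\emph{Step 5: all pairs.}
Let $\theta_*$ be the infimum of $\theta_{ab}$ over long pairs. Fix $\tau>24\theta_*$ and a long pair with $24\theta_{ab}\le\tau$. Given any pair $(a',b')$ and any law $Q$ on $B_{1/2}$ with mean $a'$, use Step 1 with $\varepsilon=V-a'$, where $V\sim Q$. By \eqref{eq:test} and \eqref{eq:cheb},
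\[
\Prob(S'\le-\nu\tau)\le\Prob(S+S'\le0)+\Prob(S>\nu\tau)<1/10 .
\]
So \eqref{eq:slack} and \eqref{eq:env} hold for \emph{every} pair, with $R=1/2$ and the same $\tau$. For the rest of this step, $(a,b)$ is arbitrary and $R=1/2$.

Since $G$ and $-H$ are convex and bounded by $M$ on $B_{1/2}$, they are $6M$-Lipschitz on $B_{1/8}$. If $\|a-b\|\le\eta/60$, then
\[
\big(\tfrac13-\tfrac1{100}\big)M\eta-2\tau\le G(a)-G(b)\le M\eta/10,
\]
and so $M\eta\le10\tau$. In general, cut the segment from $a$ to $b$ into pieces of length at most $\eta/60$ and add the corresponding functions $g$. This gives
\[
M\eta\le10\tau\,(1+60\|a-b\|/\eta),\qquad\text{and hence}\qquad M\eta^2\le160\tau .
\]
Insert these bounds into \eqref{eq:env} and into $H(a)\le H(b)+6M\|a-b\|$, and let $\tau\downarrow24\theta_*$. For every law $Q$ on $B_{1/2}$ with mean $a$, we obtain
\begin{equation}\label{eq:all}
-C\theta_*\le\E_Qg_{ab}\le C\theta_*\big(1+\nu\|a-b\|^2\big).
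\end{equation}
Moreover $\theta_*>0$. Otherwise $g_{ab}(a)=0$ for every pair, which contradicts \eqref{eq:test} with zero noise.

\medskip\noindent\emph{Step 6: quadratic growth.}
Let $(a,b)$ be long, and let $Q$ be a law on $B_{1/2}$ with mean $a$. Put $K=\lfloor\|a-b\|/r\rfloor$ and $a_j=a+j(b-a)/K$. Each pair $(a_j,a_{j+1})$ is long. Let $G_j$ and $\theta_j$ be its quantities from Step 4. For $j\ge1$ we have $a=a_j+j(a_j-a_{j+1})$, so convexity and \eqref{eq:long} give
\[
\E_Qg_{a_ja_{j+1}}\ge G_j(a)\ge G_j(a_j)+j\theta_j\ge j\theta_*/2 .
\]
Sum over $1\le j<K$, and use \eqref{eq:all} for $j=0$. The result is
\[
\E_Qg_{ab}\ge\theta_*\Big(\frac{K(K-1)}4-C\Big)\ge\theta_*\Big(\frac{\|a-b\|^2}{8r^2}-C'\Big).
\]
By \eqref{eq:all}, the final bound also holds for pairs that are not long. Rescale by $8$ and take $\theta$ to be a large absolute multiple of $\theta_*$. After decreasing $c_0$, this and \eqref{eq:all} give \eqref{eq:structure}.
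\end{proof}

\subsection{Upper bounds for Bregman losses}\label{app:upper}

We use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:max}
\text{if }\E e^{Z_f}\le1\text{ for all }f\in\F,\text{ then }\E\max_fZ_f\le\log|\F|.
\end{equation}
Let $\psi:\Y\to\Rbb$ be convex and continuous, with a Borel choice of subgradients $a\mapsto\varphi_a$. Put
\[
D(a,b)=\psi(a)-\psi(b)-\varphi_b(a-b)\ge0.
\]
The Bregman loss generated by $\psi$ is $\ell(a,v)=D(v,a)$.

\begin{lemma}\label{lem:bregman}
Suppose $D(a+w,a)\le\kappa(1+\|w\|^2/\delta)$ for all $a\in B$ and $w\in B_2$, where $\kappa>0$. Then, under Assumptions \ref{as:noise} and \ref{as:class},
\[
\E\int D\big(\Phi(u),\hat f_\ell(u)\big)\,d\gamma(u)\le22\kappa .
\]
\end{lemma}

\begin{proof}
Fix $a,b\in B$ and write $D=D(a,b)$, so that $D\le5\kappa/\delta$. We have
\[
0\le D(a+w,b)=D(a+w,a)+D+(\varphi_a-\varphi_b)(w).
\]
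Hence $s\|\varphi_a-\varphi_b\|\le D+\kappa+\kappa s^2/\delta$ for $0<s\le2$. Take $s^2=(D+\kappa)\delta/(2\kappa)\le3$ and put $\mu=\delta/(5\kappa)$. Then $\mu\|\varphi_a-\varphi_b\|^2\le D+\kappa$ and $\mu D\le1$.

Now let $a=\Phi(u)$ and $b=f(u)$. The excess loss of $f$ on one sample is $W=D+(\varphi_a-\varphi_b)(\varepsilon)$. By Hoeffding's lemma,
\[
\E[e^{-\mu W}\mid u]\le e^{-\mu D+\mu(D+\kappa)/2}\le e^{\mu\kappa/2}(1-\mu D/4).
\]
Put $\bar D_f=\int D(\Phi,f)\,d\gamma$. Then \eqref{eq:max} applies to $Z_f=n\mu(\bar D_f/4-\kappa/2)-\mu\sum_iW_i$. For $f=\hat f_\ell$ we have $\sum_iW_i\le0$. Therefore $\E\bar D_{\hat f_\ell}\le2\kappa+4\delta/\mu=22\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:power}]
Let $\psi=\|\cdot\|^t$. The space is reflexive, so $\Y^*$ is separable and a Borel choice of subgradients exists. Convexity of power type $t$ gives $\psi(a)+\psi(b)-2\psi(\frac{a+b}2)\ge c\|a-b\|^t$ \cite{bcl}. The left side equals $D(a,b)-2D(\frac{a+b}2,b)$, so $D(a,b)\ge c\|a-b\|^t$.

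For $a\in B$ and $w\in B_2$, Taylor's formula for $x\mapsto x^t$ and the smoothness assumption give
\begin{align*}
D(a+w,a)&\le\psi(a+w)+\psi(a-w)-2\psi(a)\\
&\le t\|a\|^{t-1}\big(\|a+w\|+\|a-w\|-2\|a\|\big)+C\|w\|^2\le C\|w\|^s .
\end{align*}
Since $\|w\|^s\le\delta^{s/2}(1+\|w\|^2/\delta)$, Lemma \ref{lem:bregman} applies with $\kappa=C\delta^{s/2}$. Jensen's inequality gives $\Egen\le(C\delta^{s/2})^{2/t}$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
We may replace $\Y$ by a nonzero finite-dimensional subspace containing both martingales. The fraction in the theorem is at most $4$, so we need only consider losses with $\Risk(\ell)<c_0$. Take $\varrho\in(\Risk(\ell),c_0]$ and let $L$ be given by Lemma \ref{lem:structure}. Since $L(v,v)=0$,
\begin{equation}\label{eq:tele}
\E L(X_0,X_T)=\sum_{t=1}^T\E\big[L(X_{t-1},X_T)-L(X_t,X_T)\big].
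\end{equation}
Conditionally on the past at time $t$, the law of $X_T$ has mean $X_t$. So \eqref{eq:structure} applies to each term, with $a=X_t$ and $b=X_{t-1}$. The same holds for $X'$.

The left side of \eqref{eq:tele} depends only on the law of $X_T$, because $X_0=\E X_T$. Using the lower bound for $X$ and the upper bound for $X'$, we get
\[
c_0\QV(X)/\varrho-T\le T'+\QV(X')/\delta .
\]
Let $\varrho\downarrow\Risk(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(i) Suppose $\Y$ is not superreflexive. By James's criterion \cite{james}, for every $T$ there are $y_1,\dots,y_{2^T}\in B$ and functionals $y_i^*$ of norm at most one such that $y_i^*(y_j)=\frac12\mathbf 1_{\{i\le j\}}$. Let $J$ be uniform on $\{1,\dots,2^T\}$. Let $X_t$ be the conditional mean of $y_J$ given the dyadic block of length $2^{T-t}$ that contains $J$.

Up to sign, each increment is half the difference of the averages over two adjacent blocks. Apply $y_i^*$, where $i$ is the first index of the right block. This shows that the increment has norm at least $1/4$, so $\QV(X)\ge T/16$. Let $X'$ jump from $\E y_J$ to $y_J$ in one step. Theorem \ref{thm:mart} gives $\Rall(\Y)\ge cT/(T+1+4/\delta)$, and we let $T\to\infty$.

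If $\Y$ is superreflexive, it has an equivalent norm with modulus of convexity of some power type $t$ \cite{pisier75}. Scale this norm to be at most $\|\cdot\|$, so that both assumptions hold for it. Every norm has smoothness of power type $1$, so Lemma \ref{lem:power} gives $\Rall(\Y)\le C_\Y\delta^{1/t}$.

\medskip
(ii) Let $|\cdot|$ be a Hilbert norm with $|y|\le\|y\|\le d|y|$. Lemma \ref{lem:bregman} with $\psi=|\cdot|^2$ and $\kappa=\delta$ shows that the convex loss $|a-v|^2$ has risk at most $22d^2\delta$. This proves the upper bound.

For the lower bound we use the criterion of Lindenstrauss--Pe\l czy\'nski and Kwapie\'n \cite[Chapter 2]{pisier86}. It states that $d(\Y)^2$ is the supremum of $\sum_i\|x_i\|^2/\sum_j\|y_j\|^2$ over all $k$, all $y_1,\dots,y_k\in\Y$ not all zero, and all orthogonal $k\times k$ matrices $U$, where $x_i=\sum_jU_{ij}y_j$.

Fix such a family. Let $Z_1,\dots,Z_k$ be independent, each a sum of $l$ independent signs divided by $\sqrt l$. Put
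\[
V=\sum_jZ_jy_j=\sum_i(UZ)_i\,x_i .
\]
Let $X'$ be the martingale of conditional means of $V$ when the $kl$ signs are revealed one at a time. Then $\QV(X')=\sum_j\|y_j\|^2$. Let $X$ instead reveal, for $i=1,\dots,k$ in turn, whether $(UZ)_i\ge0$, and then reveal everything.

As $l\to\infty$, the vector $UZ$ converges in law to a standard Gaussian vector, and it is uniformly integrable. On each of the finitely many sign patterns, the $i$th increment of $X$ therefore converges to $\pm\sqrt{2/\pi}\,x_i$. Fix $l$ so large that $\QV(X)\ge\frac12\sum_i\|x_i\|^2$. Multiply both martingales by a constant so that they lie in $B$, and let $\delta\to0$ in Theorem \ref{thm:mart}. We obtain
\[
\liminf_{n\to\infty}\frac{\Rall(\Y)}{\delta}\ge\frac c2\,\frac{\sum_i\|x_i\|^2}{\sum_j\|y_j\|^2}.
\]
Taking the supremum finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Put $s=\min\{p,2\}$ and $t=\max\{p,2\}$, so that $\alpha=s/t$ and $\beta=2/s-2/t$. Since $d(\ell_p^m)^2\le m^\beta$, Theorem \ref{thm:char}(ii) gives $\Rall\le22m^\beta\delta$. The bound $\Rall\le C_p\delta^\alpha$ follows from Lemma \ref{lem:power} if $1<p<\infty$, and it is trivial if $p=\infty$.

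\medskip\noindent\emph{Lower bound for $1\le p\le\infty$.}
Let $l\le m$ and $h=\lceil2\sqrt l\,\rceil\le3\sqrt l$. Run $l$ independent symmetric random walks from $0$ for $l$ steps of size $1/h$, stopping each one when it reaches $\pm1$. By Kolmogorov's inequality, each walk stops with probability at most $l/h^2\le1/4$. Its endpoint $\zeta_j$ therefore satisfies $1/12\le\E\zeta_j^2\le1$. The vector $V=l^{-1/p}(\zeta_1,\dots,\zeta_l)$ lies in $B$.

Revealing the $\zeta_j$ one at a time gives a martingale of length $l$ with $\QV\asymp l^{1-2/p}$. Advancing all the walks together gives another martingale of length $l$ ending at $V$. The norm of each of its increments lies between the average and the maximum of the absolute steps of the walks. It is thus at most $1/h$, with expectation at least $3/(4h)$, so this martingale has $\QV\asymp1$.

In a suitable order, the two quadratic variations are of order $l^{1-2/t}$ and $l^{1-2/s}$. Take $l=\min\{m,\lfloor\delta^{-s/2}\rfloor\}$. Theorem \ref{thm:mart} gives
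\begin{equation}\label{eq:lp}
\Rall(\ell_p^m)\gtrsim\frac{l^{-2/t}}{1+l^{-2/s}/\delta}\gtrsim l^\beta\delta\gtrsim\min\{m^\beta\delta,\ \delta^\alpha\}.
\end{equation}

\noindent\emph{The case $p=1$.}
Let $K=\lfloor\delta^{-1/2}\rfloor$. If $m<2K$, the claimed lower bound follows from \eqref{eq:lp}. Otherwise put $T=\lfloor\log_2(m/K)\rfloor\ge1$ and take $K$ disjoint blocks of $2^T$ coordinates. Choose one coordinate vector uniformly and independently from each block, and let $V$ be the average of the $K$ choices.

Let $X$ reveal one binary digit of all $K$ choices at each step. It has $T$ increments, each of norm $1$. Let $X'$ reveal the choices one at a time. It has $K$ increments, each of norm at most $2/K$. Since $1/\delta\le4K^2$, Theorem \ref{thm:mart} gives
\[
\Rall(\ell_1^m)\gtrsim\frac T{T+K}\gtrsim\min\{1,\ \sqrt\delta\log(1+m\sqrt\delta)\}.
\]

For the upper bound, take $\psi(a)=\sum_j\chi(a_j)$ with $\chi''(x)=(|x|+1/m)^{-1}$. For $a\in B$, the Cauchy--Schwarz inequality gives $\sum_j\chi''(a_j)w_j^2\ge\|w\|^2/2$. Hence $D(a,b)\ge\|a-b\|^2/4$ on $B$. Also $|\chi'(x+y)-\chi'(x)|\le2\log(1+m|y|)$, so
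\[
D(a+w,a)\le2\|w\|\log(1+m\|w\|)\le2\sqrt\delta\,\log(1+m\sqrt\delta)\,\big(1+\|w\|^2/\delta\big).
\]
The last step holds because $x\log(1+mx)$ increases and $x^{-1}\log(1+mx)$ decreases. Apply Lemma \ref{lem:bregman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
The upper bound follows from the proof of Theorem \ref{thm:char}(ii). For the lower bound, fix an integer $k\ge2$, to be chosen in terms of $\epsilon$. Let $\ell$ be convex with $\Risk(\ell)<\varrho\le c/k^3$, where $c$ is a small absolute constant. It suffices to prove that $\varrho\ge c_\epsilon m^{\beta-\epsilon}\delta$.

Take $L$ from Lemma \ref{lem:structure}, and average $L(\pi a,\pi v)$ over all signed permutations $\pi$ of the coordinates. This makes $L$ invariant under them. It preserves \eqref{eq:structure}, convexity in $a$, and the identity $L(v,v)=0$. In this proof, write $g_{ab}=L(b,\cdot)-L(a,\cdot)$. By \eqref{eq:structure},
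\begin{equation}\label{eq:proper}
\E_Qg_{ab}\ge-1\qquad\text{whenever $a,b\in B$ and $Q$ is a law on $B$ with mean $a$.}
\end{equation}
In particular $L\ge-1$ on $B\times B$. For a nonzero subspace $F$, put $W(F)=\sup_{v\in F\cap B}L(0,v)$. Using $Q=[v]$ in \eqref{eq:structure} gives
\begin{equation}\label{eq:W}
\frac{c_0}{2\varrho}\le W(F)\le\frac2\delta .
\end{equation}
By the choice of $c$, every $W(F)$ exceeds a large absolute multiple of $k^3$. We will show that $W$ grows by a factor of order $k^\beta$ each time the dimension is multiplied by $k$.

\medskip\noindent\emph{Step 1: an upper bound from convexity.}
Let $x,v\in F\cap B_{1/3}$ and $v'=2x-v\in F\cap B$. Apply \eqref{eq:proper} with $Q=\frac12[v]+\frac12[v']$, $a=x$ and $b=0$. This gives $L(x,v)\le2W(F)+3\le5W(F)$. By convexity,
\begin{equation}\label{eq:lip}
L(\cdot,v)\text{ is $36W(F)$-Lipschitz on }F\cap B_{1/6}\text{ for every }v\in F\cap B_{1/3}.
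\end{equation}
Now let $a,b\in F\cap B_{1/6}$ with $h=\|a-b\|>0$, and let $Q$ be a law on $F\cap B_{1/3}$ with mean $a$. Put $w=b+(b-a)/(6h)\in F\cap B_{1/3}$. The law $(Q+6h[w])/(1+6h)$ has mean $b$, so by \eqref{eq:proper} it gives $g_{ab}$ expectation at most $1$. Together with \eqref{eq:lip}, this yields
\begin{equation}\label{eq:up}
\E_Qg_{ab}\le3+216\,W(F)\,\|a-b\|^2 .
\end{equation}

\noindent\emph{Step 2: a lower bound from convexity.}
Let $b,z\in B$ and $0<\tau\le1/2$, and suppose $a=b-2\tau(z-b)\in B$. We claim that every law $Q$ on $B$ with mean $a$ satisfies
\begin{equation}\label{eq:low}
\E_Qg_{ab}\ge\tfrac12\tau^2L(b,z)-3 .
\end{equation}
By \eqref{eq:proper}, we may assume $L(b,z)\ge0$. Put $x=(a+b)/2$, so that $b=(x+\tau z)/(1+\tau)$. Convexity and $L(z,z)=0$ give $g_{xb}(z)\le-\tau L(b,z)$. With $\lambda=\tau/(1+\tau)$, the law $(Q+\lambda[z])/(1+\lambda)$ has mean $x$. So \eqref{eq:proper} gives $\E_Qg_{xb}\ge\lambda\tau L(b,z)-2$. Adding $\E_Qg_{ax}\ge-1$ proves \eqref{eq:low}.

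\medskip\noindent\emph{Step 3: growth along a chain of subspaces.}
Let $J=\lfloor\log_km\rfloor$ and work in the first $k^J$ coordinates. If $p\le2$, let $F_j$ consist of the vectors that are constant on each of $k^j$ consecutive blocks of equal length. If $p>2$, let $F_j$ consist of the vectors supported on the first $k^j$ coordinates. In both cases $F_0\subset\dots\subset F_J$. Fix $j<J$, and write $W=W(F_j)$ and $W'=W(F_{j+1})$. We claim that
\begin{equation}\label{eq:growth}
W'\ge c_2k^\beta W
\end{equation}
for an absolute constant $c_2\in(0,1)$.

Choose $z\in F_j\cap B$ with $L(0,z)\ge W/2$, and put $y=-z/12$. Apply \eqref{eq:low} with $b=0$ and $\tau=1/24$. With $c_1=1/3000$, this gives
\begin{equation}\label{eq:y}
\E_Qg_{y0}\ge c_1W\qquad\text{for every law $Q$ on $B$ with mean $y$.}
\end{equation}
Below, $\omega_1,\dots,\omega_k$ are independent random signs.

\smallskip\emph{Case $p\le2$.}
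Write $y=y_1+\dots+y_k$, where $y_i\in F_{j+1}$ keeps the $i$th sub-block of every block. Then $\|y_i\|\le k^{-1/p}/12$. Let $X_t=\sum_{i\le t}\omega_iy_i$. Invariance and \eqref{eq:y} give $L(0,X_k)=L(0,y)\ge c_1W$. By \eqref{eq:tele} and \eqref{eq:up},
\[
c_1W\le3k+2k^{-\beta}W'.
\]
Since $3k\le c_1W/2$, this implies \eqref{eq:growth}.

\smallskip\emph{Case $p>2$.}
Since $\beta\le1$, we may assume $W'\le kW$. Put $\rho=c_1/(180k)$, and let $b\in F_{j+1}\cap B_\rho$. The point $w=y-b/(6\rho)$ lies in $F_{j+1}\cap B_{1/4}$, and the law $([y+b]+6\rho[w])/(1+6\rho)$ has mean $y$. By \eqref{eq:lip}, $|g_{y0}(w)|\le3W'$. So \eqref{eq:y} gives $g_{y0}(y+b)\ge c_1W-18\rho W'$. Using \eqref{eq:lip} twice more,
\begin{align*}
L(b,y+b)&=L(b,y+b)-L(y+b,y+b)\\
&\ge g_{y0}(y+b)-72\rho W'\ \ge\ c_1W-90\rho W'\ \ge\ c_1W/2 .
\end{align*}
Let $y_1,\dots,y_k\in F_{j+1}$ be translates of $y$ with disjoint supports. By invariance, $L(b,b\pm y_i)\ge c_1W/2$ for all $i$ and all $b\in F_{j+1}\cap B_\rho$.

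The martingale $X_t=\rho k^{-1/p}\sum_{i\le t}\omega_iy_i$ stays in $B_{\rho/12}$. Bound each term of \eqref{eq:tele} from below by \eqref{eq:low}, with $b=X_{t-1}$, $z=b-\omega_ty_t$ and $2\tau=\rho k^{-1/p}$. Bound the left side of \eqref{eq:tele} from above by \eqref{eq:up}, with $Q=[X_k]$. This gives
\[
\frac{c_1}{16}\rho^2k^\beta W-3k\ \le\ \E L(0,X_k)\ \le\ 3+2\rho^2W'.
\]
Since $W$ exceeds a large multiple of $k^3$, \eqref{eq:growth} follows.

\medskip\noindent\emph{Step 4: conclusion.}
Choose $k$ with $c_2k^\epsilon\ge1$. By \eqref{eq:W} and \eqref{eq:growth},
\[
\frac2\delta\ge W(F_J)\ge k^{J(\beta-\epsilon)}\,\frac{c_0}{2\varrho}\ge\frac{m^{\beta-\epsilon}}k\cdot\frac{c_0}{2\varrho}.
\]
This is the required bound on $\varrho$.
\end{proof}

\subsection{Proofs for the pairwise comparison rule}\label{app:pair}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Fix $f_0\in\F$, and put $e(u)=\|f_0(u)-\Phi(u)\|$ and $\bar e^2=\frac1n\sum_ie(u_i)^2$. For $f\in\F$, let $\lambda=\lambda_{f(u)-f_0(u)}$ and $x_f(u)=\lambda(f(u)-f_0(u))$. Then $\|f-f_0\|/2\le|x_f|\le2A$. One summand of $\Delta(f,f_0)$ equals
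\[
x_f^2+2x_f\lambda(f_0-\Phi)-2x_f\lambda(\varepsilon)\ \ge\ W_f-2e^2,\qquad\text{where } W_f=\tfrac12x_f^2-2x_f\lambda(\varepsilon).
\]
Let $\mu=(8\sigma^2+A^2)^{-1}$. Hoeffding's lemma gives $\E[e^{-\mu W_f}\mid u]\le e^{-\mu x_f^2/4}\le1-\mu x_f^2/8$. By \eqref{eq:max}, the variable
\[
Z=\max_{f\in\F}\Big(\frac18\int x_f^2\,d\gamma-\frac1n\sum_iW_{f,i}\Big)
\]
satisfies $\E Z\le\log|\F|/(n\mu)$. For every $f\in\F$ we have
\[
\Delta(f,f_0)\ge\frac18\int x_f^2\,d\gamma-Z-2\bar e^2 .
\]
Since $\lambda_{-y}=\lambda_y$, the function $\Delta$ is antisymmetric. Hence $\max_g\Delta(f_0,g)\le Z+2\bar e^2$, and the definition of $\tilde f$ gives $\Delta(\tilde f,f_0)\le Z+2\bar e^2$. Therefore
\[
\int\|\tilde f-f_0\|^2d\gamma\le64Z+128\bar e^2.
\]
Take expectations and use $\|\tilde f-\Phi\|^2\le2\|\tilde f-f_0\|^2+2e^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nn}]
The encoded inputs lie in a cube $K\subset\Rbb^{d_\X}$ centered at $0$. The map $\Gamma_*=E_\Y\circ\Phi\circ D_\X$ vanishes at $0$ and is $\Lambda$-Lipschitz, where $\Lambda$ is the product of the three Lipschitz constants. Let $\mathcal L$ be the set of all maps $K\to\Rbb^{d_\Y}$ with these two properties, and put $h=n^{-1/(2+d_\X)}$.

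The scalar functions with these properties have metric entropy $O(h^{-d_\X})$ at uniform accuracy $h$ \cite{kt}. Applying this to each coordinate gives a $2\sqrt{d_\Y}\,h$-net of $\mathcal L$, contained in $\mathcal L$, with log-cardinality $O(d_\Y h^{-d_\X})$. Replace each element of the net by a ReLU network within uniform distance $h$ on $K$. The resulting maps $D_\Y\circ\Gamma\circ E_\X$ are bounded on the support of $\gamma$ by a constant $A$ independent of $n$ and $d_\Y$. One of them is within $O(\sqrt{d_\Y}\,h)$ of $D_\Y\circ\Gamma_*\circ E_\X$ there. Finally,
\[
\|D_\Y\Gamma_*E_\X u-\Phi(u)\|\le C\|D_\X E_\X u-u\|_\X+\|D_\Y E_\Y\Phi(u)-\Phi(u)\|.
\]
The claim follows from Proposition \ref{prop:pair}, since $h^{-d_\X}/n=h^2$.
\end{proof}

\end{document}
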